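\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\mathbf{\hat w}}
\newcommand{\T}{\mathbf{T}}

\title{\textbf{Beyond the trace Lasso: exact conditions \\ for uniqueness under arbitrary designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trace Lasso of Grave, Obozinski and Bach need not be strictly convex, yet with a strongly convex loss it has a single minimizer for every design $\X$. We determine all the penalties with this property among continuous functions of $\X\Diag(\w)^2\X^\top$: they are the strictly increasing functions that satisfy one inequality involving the matrix geometric mean. For the trace Lasso itself, we show that the objective grows quadratically around its minimizer, and we find the exact order of the worst-case constant in the number of covariates and the regularization parameter. Finally, we compute the largest multiple of the $\ell_2$-norm that can be subtracted from the trace Lasso while keeping it convex, which gives a uniqueness result for losses without curvature.
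\end{abstract}

\section{Introduction}
The coefficients of a linear model can only be interpreted if the data determine them. For the Lasso this fails as soon as two selected covariates coincide. Strictly convex penalties such as the elastic net~\cite{zou} avoid the problem, at the price of also changing the estimator on orthogonal designs.

Grave, Obozinski and Bach~\cite{gob} found another way. Their trace Lasso, $\Omega(\w)=\|\X\Diag(\w)\|_*$, is the $\ell_1$-norm on orthonormal designs, and their main result~\cite[Proposition~1]{gob} is that, with a strongly convex loss, it has a unique minimizer on \emph{every} design. The proof uses a second-order expansion that is specific to the trace norm. It does not say which other penalties share the property, how well the minimizer is separated from other points, or what remains for losses such as the hinge loss.

We answer these three questions:
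\begin{itemize}
\item In Section~\ref{sec:gram}, we give a necessary and sufficient condition for a function of $\X\Diag(\w)^2\X^\top$ to yield a unique minimizer on every design. Convexity, homogeneity and smoothness are not assumed. The result of~\cite{gob} is a special case.
\item In Section~\ref{sec:growth}, we bound the squared distance to the trace Lasso solution by a constant times the excess objective. For least squares with $p$ covariates and $\kappa=\|\m y\|_2/\lambda$, the best constant valid for all designs is of order exactly $p\min(\kappa^3,\kappa^4)$.
\item In Section~\ref{sec:ridge}, we show that $\Omega-c\|\cdot\|_2$ is convex if and only if $c\le\rho^2(1+\sqrt{1-\rho^2})^{-3/2}$, where $\rho$ is the smallest absolute correlation. If $\rho>0$, the direction of the estimator is unique for every convex loss.
\end{itemize}

\paragraph{Notations.}
As in~\cite{gob}, $\m M^{(i)}$ and $\m M_i$ are the $i$-th column and row of $\m M$, $\diag(\m M)$ is its diagonal, and $\Diag(\m u)$ is the diagonal matrix built from $\m u$. The vector $\m u_S$ agrees with $\m u$ on $S$ and vanishes elsewhere, and $|\m u|$ is taken entrywise. The trace, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. We write $\mathbb S_n^+$ for the cone of positive semidefinite matrices, $\preceq$ for its order, and $[\m A,\m B]=\m{AB}-\m{BA}$. A \emph{design} is a matrix whose columns have unit $\ell_2$-norm. For a design, $\Omega(\w)\ge\|\X\Diag(\w)\|_F=\|\w\|_2$.

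\section{Definition and properties of Gram penalties}
\label{sec:gram}
Given a design $\X\in\R^{n\times p}$, a data-fitting term $L:\R^n\to\R$, a penalty $f$ and $\lambda>0$, we study the minimizers of
\begin{equation}
\label{erm}
F(\w)=L(\X\w)+\lambda f(\w).
\end{equation}
This includes every empirical risk $L(\m z)=\frac1n\sum_i\ell(y_i,z_i)$. By the \emph{square loss} we mean $L(\m z)=\frac12\|\m y-\m z\|_2^2$.

\subsection{Related work}
Most uniqueness results fix the penalty and look for conditions on the design. The Lasso solution is unique when the columns are in general position~\cite{tibshirani}, and Schneider and Tardivel~\cite{schneider} characterize the good designs for each polyhedral norm. For the trace norm, Hoheisel and Paquette~\cite{hoheisel} and Fadili, Nghia and Phan~\cite{radial} give necessary and sufficient conditions, to be checked at a given solution. We ask the opposite question: which penalties need no condition at all? To our knowledge, the closest result is still that of~\cite{gob}.

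Nondecreasing functions of a Gram matrix appear in the work of Argyriou, Micchelli and Pontil on representer theorems~\cite{argyriou}. Jalali, Fazel and Xiao~\cite{jalali} study the convexity of a large family of functions of a Gram matrix.

On the quantitative side, error bounds for trace norm regularization hold under strict complementarity and can fail without it~\cite{zhou}. Quadratic growth at a given solution is characterized in~\cite{strong}, and local Lipschitz stability, for a wide class of penalties, in~\cite{cui}. These results are local and their constants depend on the instance. For the trace Lasso, Lu et al.~\cite{lu} prove a qualitative grouping effect.

\subsection{Gram penalties and the geometric mean}
The ridge penalty and the trace Lasso both depend on $\w$ only through the matrix
\[
\m G(\w)=\X\Diag(\w)^2\X^\top=\sum_{i=1}^p w_i^2\,\X^{(i)}\X^{(i)\top},
\]
since they equal $\tr\m G(\w)$ and $\tr\m G(\w)^{1/2}$. This suggests the following family.

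\begin{definition}
Let $\Phi:\mathbb S_n^+\to[0,\infty)$ be continuous. For a design $\X$ with $n$ rows, the associated Gram penalty is $f(\w)=\Phi(\m G(\w))$. We call $\Phi$ strictly increasing if $\Phi(\m A)<\Phi(\m B)$ whenever $\m A\preceq\m B$ and $\m A\ne\m B$.
\end{definition}

Any $\m A,\m B\in\mathbb S_n^+$ can be diagonalized by a common congruence: reduce $\m A+\m B$ to a coordinate projection, then diagonalize $\m A$ on its range. After rescaling columns, we get an invertible design $\m E\in\R^{n\times n}$ and vectors $\m a,\m b\ge0$ with
\begin{equation}
\label{simdiag}
\m A=\m E\,\m D_a^2\,\m E^\top,\qquad \m B=\m E\,\m D_b^2\,\m E^\top,\qquad \m D_a=\Diag(\m a),\quad\m D_b=\Diag(\m b).
\end{equation}
The \emph{geometric mean} is $\m A\#\m B=\m E\,\m D_a\m D_b\,\m E^\top$. A classical result~\cite{pusz,ando} states that
\begin{equation}
\label{ando}
\m A\#\m B\ \text{ is the largest symmetric }\m C\text{ such that }\begin{pmatrix}\m A&\m C\\\m C&\m B\end{pmatrix}\succeq0,
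\end{equation}
so it does not depend on the choice of $\m E$. We recall the argument. The matrix $\m A\#\m B$ is feasible. For maximality, we may take $\m E=\m I$ and, by a limit, $\m a,\m b>0$. If $\m C$ is feasible, then $\m D_a^{-1}\m C\m D_b^{-1}$ is a contraction. It is similar to the symmetric matrix $(\m D_a\m D_b)^{-1/2}\m C(\m D_a\m D_b)^{-1/2}$, whose eigenvalues are therefore at most one.

We will use the following mean, one of those of Kubo and Ando~\cite{kubo}:
\begin{equation}
\label{diamond}
\m A\diamond\m B=\tfrac14\big(\m A+\m B+2\,\m A\#\m B\big)=\m E\Diag\Big(\frac{\m a+\m b}2\Big)^2\m E^\top .
\end{equation}

\subsection{A characterization of uniqueness}
The next proposition is our main result.

\begin{proposition}
\label{main}
Let $n\ge1$, let $\Phi:\mathbb S_n^+\to[0,\infty)$ be continuous, and let $f$ be its Gram penalty. The following statements, in which designs have $n$ rows, are equivalent.
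\begin{itemize}
\item[(a)] With the square loss, Eq.~(\ref{erm}) has at most one minimizer for every design with $p\le n+1$, every $\m y$ and every $\lambda>0$.
\item[(b)] $\Phi$ is strictly increasing, and for all $\m A,\m B\in\mathbb S_n^+$,
\begin{equation}
\label{meanineq}
\Phi(\m A\diamond\m B)\le\tfrac12\big(\Phi(\m A)+\Phi(\m B)\big).
\end{equation}
\item[(c)] For every $p$ and every design, $f$ is convex and coercive, and it has exactly one minimizer on each nonempty set $\{\w:\X\w=\m z\}$.
\item[(d)] For every $p$, every design, every $\lambda>0$ and every strictly convex $L$ that is bounded below, Eq.~(\ref{erm}) has exactly one minimizer.
\end{itemize}
\end{proposition}

By Eq.~(\ref{diamond}), inequality~(\ref{meanineq}) only says that $f$ is convex on invertible designs. It need not be strict. The strictness required on other designs comes from the following matrix inequality, in which no penalty appears.

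\begin{proposition}
\label{key}
For every design and all $\m u,\m v\in\R^p$,
\[
\m G\Big(\frac{\m u+\m v}2\Big)\preceq\m G(\m u)\diamond\m G(\m v).
\]
Partition the indices $i$ such that $(u_i,v_i)\ne(0,0)$ into groups, according to the line of $\R^2$ spanned by $(u_i,v_i)$. If equality holds, then the subspaces spanned by the columns of the different groups are linearly independent.
\end{proposition}

\begin{proof}
Let $\m U=\Diag(\m u)$, $\m V=\Diag(\m v)$, $\m A=\m G(\m u)$, $\m B=\m G(\m v)$ and $\m C=\X\m{UV}\X^\top$. The left-hand side is $\frac14(\m A+\m B+2\m C)$. The matrix $\m C$ is symmetric, and the block matrix in Eq.~(\ref{ando}) is the Gram matrix of the rows of $\X\m U$ and $\X\m V$. Hence $\m C\preceq\m A\#\m B$, which is the inequality.

Suppose that equality holds. With Eq.~(\ref{simdiag}) and $\m Y=\m E^{-1}\X$, we have $\m Y\m U^2\m Y^\top=\m D_a^2$, $\m Y\m V^2\m Y^\top=\m D_b^2$ and $\m{YUVY}^\top=\m D_a\m D_b$. Therefore
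\[
\|\m D_b\m{YU}-\m D_a\m{YV}\|_F^2=(1-2+1)\tr(\m D_a^2\m D_b^2)=0,
\]
that is, $Y_{ki}(b_ku_i-a_kv_i)=0$ for all $k,i$. If $Y_{ki}\ne0$ and $(u_i,v_i)\neq(0,0)$, then $a_k^2+b_k^2\ge Y_{ki}^2(u_i^2+v_i^2)>0$, so $(u_i,v_i)$ and $(a_k,b_k)$ span the same line. Columns of $\m Y$ from different groups thus have disjoint supports. Since $\m E$ is invertible, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Assume (b). By Proposition~\ref{key},
\begin{equation}
\label{chain}
f\Big(\frac{\m u+\m v}2\Big)\le\Phi\big(\m G(\m u)\diamond\m G(\m v)\big)\le\frac{f(\m u)+f(\m v)}2 .
\end{equation}
Being continuous, $f$ is convex. Its only minimizer on $\R^p$ is $\m 0$, so it is coercive and attains its minimum on $\{\X\w=\m z\}$. Let $\m u,\m v$ be two minimizers on this set. Then both inequalities in Eq.~(\ref{chain}) are equalities. As $\Phi$ is strictly increasing, equality holds in Proposition~\ref{key}, and $\X\m u=\X\m v$ splits into $\X\m u_S=\X\m v_S$ for each group $S$.

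Write $\m u_S=\alpha\m x$ and $\m v_S=\beta\m x$ with $\m x\ne\m 0$. If $\alpha\ne\beta$, then $\X\m x=\m 0$ and, say, $\alpha\ne0$. The vector $\m u-\m u_S$ is then feasible, and it has a strictly smaller penalty because $\m G(\m u-\m u_S)=\m G(\m u)-\m G(\m u_S)$. This is impossible. So $\alpha=\beta$ in each group and $\m u=\m v$, which proves (c).

Assume (c), and let $L$ be as in (d). Then $F$ is convex and coercive, and all its minimizers have the same $\X\w$ by strict convexity of $L$. This gives (d), of which (a) is a special case. The implication from (a) to (b) is proved in Appendix~\ref{app:nec}.
\end{proof}

Statement (c) also covers exact interpolation. It shows moreover that for any $L$, convex or not, a minimizer of Eq.~(\ref{erm}) is determined by its fitted values.

\subsection{Spectral penalties and other examples}
If $\m M\mapsto\Phi(\m{MM}^\top)$ is convex on $\R^{n\times n}$, then Eq.~(\ref{meanineq}) holds: apply convexity to $\m{ED}_a$ and $\m{ED}_b$. For functions of singular values, this leads to a simple criterion.

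\begin{proposition}
\label{spectral}
Let $\varphi:\R^n\to[0,\infty)$ be continuous and invariant under permutations and sign changes. Let $f(\w)=\varphi(\m s)$, where $\m s\in\R^n$ lists the singular values of $\X\Diag(\w)$, padded with zeros. Then (a)--(d) hold if and only if $\varphi$ is convex and strictly increasing in each coordinate on $[0,\infty)^n$.
\end{proposition}

\begin{proof}
Necessity follows from (c) with $\X=\m I$ and from (b) with diagonal matrices. Conversely, a convex $\varphi$ with these invariances is a convex function of the matrix~\cite{lewis}, so Eq.~(\ref{meanineq}) holds. If $\m A\preceq\m B$ and $\m A\ne\m B$, each ordered eigenvalue of $\m A$ is at most that of $\m B$, and one is smaller since $\tr\m A<\tr\m B$.
\end{proof}

Taking $\varphi=\|\cdot\|_1$ recovers~\cite[Proposition~1]{gob}. More generally, a weighted sum $\sum_kc_ks_k$ of the decreasingly ordered singular values gives uniqueness exactly when $c_1\ge\dots\ge c_n>0$. Huber functions of the singular values are also covered. For $n\ge2$, uniqueness fails for the operator norm and for the Schatten quasi-norms of exponent below one.

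Proposition~\ref{main} applies as well to penalties that are not spectral. Examples are $\|\m B\X\Diag(\w)\|_*$ with $\m B$ invertible, the sum of the $\ell_2$-norms of the \emph{rows} of $\X\Diag(\w)$, and finite sums or maxima of all these admissible penalties. Outside the spectral case, convexity in $\m M$ is not necessary: Appendix~\ref{app:nec} gives an example where only the weaker inequality~(\ref{meanineq}) holds.

\section{Growth around the minimizer}
\label{sec:growth}
A unique minimum could still be arbitrarily flat. This happens for the Lasso when two columns approach each other. In this section we take $f=\Omega$ and show that the trace Lasso is protected from this, uniformly over designs.

Let $L$ be $\mu$-strongly convex and let $\hw$ minimize Eq.~(\ref{erm}). The optimality conditions provide $\theta\in\R^n$ with $-\lambda\theta\in\partial L(\X\hw)$ and $\X^\top\theta\in\partial\Omega(\hw)$. For the square loss, $\theta=(\m y-\X\hw)/\lambda$.

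\begin{proposition}
\label{growth}
Let $R=\|\theta\|_2$. For every design and every $\w\in\R^p$,
\[
\Omega(\w-\hw)^2\le\left[\frac{32R^2}\mu+13000\,\big(1+p\min(R,R^2)\big)\frac{\Omega(\w)+\Omega(\hw)}\lambda\right]\big(F(\w)-F(\hw)\big).
\]
\end{proposition}

The bound involves no restricted eigenvalue and no complementarity assumption. The proof, in Appendix~\ref{app:growth}, measures the curvature of $\Omega$ by a commutator. It then uses a resolvent to separate the coordinates that increase from those that decrease.

For the square loss, let $C(n,p,\kappa)$ be the smallest constant such that
\[
\|\w-\hw\|_2^2\le C(n,p,\kappa)\,\big(F(\w)-F(\hw)\big)
\]
for all $n\times p$ designs, all $(\m y,\lambda)$ with $\|\m y\|_2\le\kappa\lambda$, and all $\w$ with $F(\w)\le F(\m 0)$. Since $\|\X\w\|_2\le\sqrt p\,\Omega(\w)$, the estimator is always zero when $\kappa\le1/\sqrt p$. From a constant factor above this threshold, the order of $C$ can be determined.

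\begin{proposition}
\label{sharp}
For $n\ge3$, $p\ge4$ and $\kappa\ge6/\sqrt p$,
\[
2\cdot10^{-4}\;p\min(\kappa^3,\kappa^4)\ \le\ C(n,p,\kappa)\ \le\ 2\cdot10^{4}\;p\min(\kappa^3,\kappa^4).
\]
\end{proposition}

This is proved in Appendix~\ref{app:sharp}. The order does not depend on the number of observations, and the factor $p$ is already needed with three of them. The lower bound is reached by two groups of covariates that are almost orthogonal to each other and explain the response at the same cost.

\section{Losses without curvature}
\label{sec:ridge}
When the loss is only convex, any curvature has to come from the penalty. We measure it for the whole family $\Omega_{\m P}(\w)=\|\m P\Diag(\w)\|_*$ introduced in~\cite{gob}, where the design $\m P$ need not be related to the loss.

\begin{proposition}
\label{ridge}
Let $\m P$ be a design with $p\ge2$ columns, and let $\rho=\min_{i\ne j}|\m P^{(i)\top}\m P^{(j)}|$. The function $\Omega_{\m P}-c\|\cdot\|_2$ is convex if and only if
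\[
c\le c(\rho)=\frac{\rho^2}{\big(1+\sqrt{1-\rho^2}\big)^{3/2}}.
\]
Consequently, if $\mathcal L:\R^p\to\R$ is convex and $\hw\ne\m 0$ minimizes $F=\mathcal L+\lambda\Omega_{\m P}$, then for all $\w$,
\[
F(\w)-F(\hw)\ge\lambda\,c(\rho)\Big(\|\w\|_2-\frac{\w^\top\hw}{\|\hw\|_2}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:ridge}. The constant is set by the least correlated pair alone, whatever the dimension. It goes from $c(0)=0$ for the Lasso to $c(1)=1$ for the $\ell_2$-norm. If no two columns of $\m P$ are orthogonal, all nonzero minimizers are positive multiples of one another. They then share their support and signs, including for the hinge, absolute and quantile losses.

\section{Conclusion}
The uniqueness of the trace Lasso estimator comes from the equality case of an inequality for the matrix geometric mean, and this inequality identifies all Gram penalties with the same property. For the trace norm, we also obtained the worst-case growth of the objective up to numerical constants, which we did not optimize, and the exact Euclidean part of the penalty. We leave open which other Gram penalties have a quadratic growth that is uniform over designs.

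\appendix

\section{Curvature of the trace norm}
Let $\m P$ be a design with $p$ columns and let $\m m\in\R^p$ have no zero entry. Define
\[
\T=\big(\Diag(\m m)\m P^\top\m P\Diag(\m m)\big)^{1/2},
\]
with eigenvalues $s_k\ge0$ and orthonormal eigenvectors $\m q_k$. Note that $\tr\T=\Omega_{\m P}(\m m)$. The following bound is a form of the expansion in~\cite{gob,bach}. We give a direct proof.

\begin{proposition}
\label{hessian}
Let $\m d\in\R^p$, $\gamma_i=d_i/m_i$, $\Gamma=\Diag(\gamma)$ and $\Gamma_{kl}=\m q_k^\top\Gamma\m q_l$. The function $\psi(t)=\Omega_{\m P}(\m m+t\m d)$ is smooth near $0$, and
\[
\psi''(0)\ge H(\gamma)=\sum_{k,l\,:\,s_k+s_l>0}\frac{(s_k-s_l)^2}{2(s_k+s_l)}\,\Gamma_{kl}^2 .
\]
\end{proposition}

\begin{proof}
For small $t$, the matrix $\m P\Diag(\m m+t\m d)^2\m P^\top$ is positive definite on the range of $\m P$ and zero on its orthogonal complement, so the trace of its square root is smooth. For any skew-symmetric $\m K$,
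\[
\psi(t)=\|\T(\m I+t\Gamma)\|_*\ge\tr\big(e^{t\m K}\T(\m I+t\Gamma)\big),
\]
with equality at $t=0$. Writing $\m K$ in the basis $(\m q_k)$, we obtain
\[
\psi''(0)\ge\tr(\m K^2\T)+2\tr(\m K\T\Gamma)=\sum_{k,l}\Big[(s_l-s_k)\Gamma_{kl}K_{kl}-\tfrac12(s_k+s_l)K_{kl}^2\Big].
\]
Take $K_{kl}=(s_l-s_k)\Gamma_{kl}/(s_k+s_l)$, and $K_{kl}=0$ if $s_k=s_l=0$.
\end{proof}

For any function $\varphi$ and $\m a\in\R^p$, computing a Frobenius norm in two bases gives
\begin{equation}
\label{comm}
\big\|[\varphi(\T),\Diag(\m a)]\big\|_F^2=\sum_{i,j}\varphi(\T)_{ij}^2(a_i-a_j)^2=\sum_{k,l}\big(\varphi(s_k)-\varphi(s_l)\big)^2\big(\m q_k^\top\Diag(\m a)\m q_l\big)^2 .
\end{equation}
Define the seminorm $J(\m a)=\|[\T^{1/2},\Diag(\m a)]\|_F$. From Eq.~(\ref{comm}) and $s_k+s_l\le(\sqrt{s_k}+\sqrt{s_l})^2$, we get
\begin{equation}
\label{J}
J(\gamma)^2\le2H(\gamma),\qquad J(|\m a|)\le J(\m a),\qquad J(\m a)^2\le2\sum_iT_{ii}a_i^2\ \text{ if }\m a\ge0 .
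\end{equation}
The first inequality is the known comparison between the Wigner--Yanase skew information and the quantum Fisher information~\cite{luo}.

\section{End of the proof of Proposition~\ref{main}}
\label{app:nec}
Assume (a). For an invertible design $\m E$, let $h(\w)=\Phi(\m E\Diag(\w)^2\m E^\top)$.

\subsection{The mean inequality}
We use the known principle that single-valued proximal maps force convexity~\cite{wang}. The function $q(\w)=\frac12\|\m E\w\|_2^2+\lambda h(\w)$ is continuous and grows superlinearly. For such a function, the convex envelope $\bar q$ is attained~\cite[Section~X.1.5]{hul}: each $\w$ is a finite convex combination $\sum_j\alpha_j\w^j$, with $\alpha_j>0$, such that $\bar q(\w)=\sum_j\alpha_jq(\w^j)$.

Let $\m c\in\partial\bar q(\w)$. Every $\w^j$ then minimizes $q-\langle\m c,\cdot\rangle$, which up to a constant is the least-squares objective with $\m y=\m E^{-\top}\m c$. By (a), all the $\w^j$ are equal, so $q(\w)=\bar q(\w)$. Thus $q/\lambda$ is convex, and letting $\lambda\to\infty$ shows that $h$ is convex. Eq.~(\ref{meanineq}) now follows from Eqs.~(\ref{simdiag}) and~(\ref{diamond}).

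\subsection{Strict monotonicity}
As $h$ is convex and even in each coordinate, it is nondecreasing in each $|w_i|$. Let $\m A\preceq\m B$ with $\m A\ne\m B$, and choose $\m E$ as in Eq.~(\ref{simdiag}). Then $\m a\le\m b$ and, say, $a_1<b_1$. Hence $\Phi(\m A)=h(\m a)\le h(\m b)=\Phi(\m B)$.

Suppose that equality holds. The even convex function $t\mapsto h(t,a_2,\dots,a_n)$ takes the same value at $a_1$ and $b_1$, so it is constant on $[-b_1,b_1]$. Let $\w^0=(0,a_2,\dots,a_n)$ and $\m g\in\partial h(\w^0)$. Necessarily $g_1=0$. Set
\[
\m r=\m E^{-\top}\m g,\qquad\m y=\m E\w^0+\m r,\qquad\lambda=1,\qquad\X=(\m E^{(1)},\m E)\in\R^{n\times(n+1)} .
\]
Take $(t,\w)\in\R^{n+1}$, with fit $\m z=t\m E^{(1)}+\m E\w$. Since $\m r^\top\m E^{(1)}=g_1=0$,
\begin{align*}
f(t,\w)=h\big(\sqrt{t^2+w_1^2},w_2,\dots,w_n\big)&\ge h(\w^0)+\m r^\top(\m z-\m E\w^0),\\
\tfrac12\|\m y-\m z\|_2^2&\ge\tfrac12\|\m r\|_2^2-\m r^\top(\m z-\m E\w^0).
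\end{align*}
So $F\ge h(\w^0)+\frac12\|\m r\|_2^2$. This value is attained at $(t,-t,a_2,\dots,a_n)$ for all $|t|\le b_1/\sqrt2$, which contradicts (a). \qed

\subsection{Convexity in the matrix is not necessary}
Let $n=2$, $\zeta(\m A)=(A_{11}-A_{22}+2\mathrm iA_{12})/\tr\m A$ and $\Phi(\m A)=(1+\frac1{60}\operatorname{Re}\zeta^6)\tr\m A$, with $\Phi(\m 0)=0$. For any design, $f(\w)=\psi\|\w\|_2^2$, where $\psi=1+\frac1{60}\operatorname{Re}\zeta^6$ and $\zeta=\sum_jc_jw_j^2/\|\w\|_2^2$ for complex numbers $c_j$ of modulus one.

Along a unit-speed great circle, $\zeta'=2\sum_j(c_j-\zeta)w_jw_j'$ and $\zeta''=2\sum_jc_j(w_j'^2-w_j^2)$. Thus $|\zeta'|^2\le4(1-|\zeta|^2)$ and $|\zeta''|\le4$, which gives $|\psi'|\le0.2$ and $|\psi''|\le0.7$. On any plane through the origin, the Hessian of $f$ in the polar frame is
\[
\begin{pmatrix}2\psi&\psi'\\\psi'&2\psi+\psi''\end{pmatrix}\succ0 .
\]
Hence $f$ is strictly convex and (a) holds. However, for $\m x=r(\cos\vartheta,\sin\vartheta)^\top$ we have $\Phi(\m{xx}^\top)=r^2(1+\frac1{60}\cos12\vartheta)$. At $\vartheta=0$, the last entry of the polar Hessian of this function is $2+\frac{2-144}{60}<0$. So $\m M\mapsto\Phi(\m{MM}^\top)$ is not convex.

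\section{Proof of Proposition~\ref{growth}}
\label{app:growth}
Let $\delta=\w-\hw$, which we assume nonzero, and set
\[
\m g=\X^\top\theta,\qquad D=\Omega(\w)-\m g^\top\w,\qquad M=\Omega(\w)+\Omega(\hw).
\]
Since $\m g\in\partial\Omega(\hw)$, we have $\m g^\top\hw=\Omega(\hw)$ and $\m g^\top\m v\le\Omega(\m v)$ for all $\m v$. In particular $D\ge0$, and $\|\m g\|_\infty\le\min(1,R)$ because the columns have unit norm. Strong convexity of $L$ gives $F(\w)-F(\hw)\ge\frac\mu2\|\X\delta\|_2^2+\lambda D$. By the Cauchy--Schwarz inequality and $18^2+112^2\le13000$, it is enough to prove
\begin{equation}
\label{goal}
\Omega(\delta)\le4R\|\X\delta\|_2+\Big(18+112\sqrt{p\min(R,R^2)}\Big)\sqrt{MD}.
\end{equation}

We make three reductions. First, $\Omega$ depends only on absolute values, so $\sum_i|g_i\hat w_i|\le\Omega(\hw)=\sum_ig_i\hat w_i$. Changing the signs of some columns, we may thus assume $\m g\ge0$ and $\hw\ge0$. Second, we delete the coordinates where $w_i=\hat w_i=0$, which only decreases $p$. Third, we append zero rows to $\X$ and $\theta$ so that $n\ge p$.

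\subsection{Choice of an intermediate point}
Let $\w^-=(|\w|-\w)/2$ and $D_1=\Omega(\w)-\m g^\top|\w|$. Then $D=D_1+2\m g^\top\w^-$ and $0\le D_1\le\min(D,M)$. With $\m d=|\w|-\hw$, define
\[
\phi(\tau)=\Omega(\hw+\tau\m d)-\m g^\top(\hw+\tau\m d).
\]
This function is convex and nonnegative, with $\phi(0)=0$ and $\phi(1)=D_1$. It is smooth on $(0,1)$, where $\hw+\tau\m d$ has positive entries. Taylor's formula at $1/3$ gives $D_1\ge\int_{1/3}^{2/3}(1-\tau)\phi''(\tau)\,d\tau$. So some $\tau\in[1/3,2/3]$ satisfies $\phi''(\tau)\le6D_1$, and by convexity $\phi(\tau)\le\frac23D_1$.

Let $\m m=\hw+\tau\m d$. Then $\m m\ge(\hw+|\w|)/3>0$ and $\Omega(\m m)\le M$. We use the matrix $\T$ and the seminorm $J$ associated with $\m P=\X$ and $\m m$, and we set
\[
\gamma_i=\frac{d_i}{m_i},\qquad\eta_i=\frac{w_i^-}{m_i},\qquad\xi_i=\frac{\delta_i}{m_i}=\gamma_i-2\eta_i,\qquad b_i=g_im_i .
\]
We have $0\le\eta_i\le3$ and $|\xi_i|\le3$. By Proposition~\ref{hessian} and Eq.~(\ref{J}), $J(\gamma)^2\le12D$.

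\subsection{Approximate optimality}
Write the polar decomposition $\X\Diag(\m m)=\m U\T$, with $\m U^\top\m U=\m I$. By the chain rule for subgradients, $\m g=\diag(\m Z^\top\X)$ for some $\m Z$ with $\|\m Z\|_{op}\le1$. The matrix $\m N=(\m Z^\top\m U-\m I)\T^{1/2}$ satisfies
\[
\|\m N\|_F^2\le2\tr\T-2\tr(\m Z^\top\m U\T)=2\phi(\tau)\le\tfrac43D_1 .
\]
Moreover $T_{ii}-b_i=-(\m N\T^{1/2})_{ii}\le\|\m N_i\|_2\sqrt{T_{ii}}\le\frac12(\|\m N_i\|_2^2+T_{ii})$. Hence $T_{ii}\le2b_i+\|\m N_i\|_2^2$, and
\begin{equation}
\label{diagbound}
\sum_iT_{ii}a_i\le2\,\m b^\top\m a+4D_1\qquad\text{for all }\m a\in[0,3]^p .
\end{equation}
For $\m a=\eta$, the right-hand side is $D+3D_1\le4D$, so $J(\eta)^2\le24D$ by Eq.~(\ref{J}). Therefore
\[
J(\xi)\le J(\gamma)+2J(\eta)\le14\sqrt D .
\]
Let $\Lambda=\Diag(|\xi|)$. We have $\Omega(\delta)=\|\T\Lambda\|_*$ and $\T\Lambda=\T^{1/2}\Lambda\T^{1/2}+\T^{1/2}[\T^{1/2},\Lambda]$, where the first term is positive semidefinite. With Eqs.~(\ref{J}) and~(\ref{diagbound}) and $D_1\le\sqrt{MD}$, we get
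\begin{equation}
\label{half}
\Omega(\delta)\le\sum_iT_{ii}|\xi_i|+\sqrt{\tr\T}\;J(|\xi|)\le2\,\m b^\top|\xi|+18\sqrt{MD}.
\end{equation}

\subsection{Resolvent estimate}
If $R=0$, then $\m b=\m 0$ and we are done. Otherwise, let
\[
t=M\min(1,R)/R,\qquad\m Q=\T(\T+t\m I)^{-1},\qquad\m r=\m U^\top\theta .
\]
Then $\m b=\T\m r$, $\|\m r\|_2\le R$ and $\|\m b\|_2\le\|\m g\|_\infty\|\m m\|_2\le tR$. Thus
\[
\m b^\top|\xi|=(\m b+t\m r)^\top\m Q|\xi|\le2tR\,\big\|\m Q|\xi|\big\|_2 .
\]
Choose $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_i\xi_i=|\xi_i|$. The number $|\xi_j|-\varepsilon_i\xi_j$ is zero if $\varepsilon_i\xi_j\ge0$, and otherwise it equals $2|\xi_j|\le2|\xi_i-\xi_j|$. By the Cauchy--Schwarz inequality,
\[
\big((\m Q|\xi|)_i-\varepsilon_i(\m Q\xi)_i\big)^2\le4p\sum_jQ_{ij}^2(\xi_i-\xi_j)^2 .
\]
Summing over $i$ gives $\|\m Q|\xi|\|_2\le\|\m Q\xi\|_2+2\sqrt p\,\|[\m Q,\Diag(\xi)]\|_F$.

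For the first term, $\|\m Q\xi\|_2\le\|\T\xi\|_2/t=\|\X\delta\|_2/t$. For the second, $x\mapsto x^2/(x^2+t)$ is $t^{-1/2}$-Lipschitz, so Eq.~(\ref{comm}) bounds the norm of the commutator by $J(\xi)/\sqrt t\le14\sqrt{D/t}$. Altogether,
\[
\m b^\top|\xi|\le2R\|\X\delta\|_2+56\sqrt{pR^2tD}.
\]
Since $R^2t=M\min(R,R^2)$, this and Eq.~(\ref{half}) give Eq.~(\ref{goal}). \qed

\section{Proof of Proposition~\ref{sharp}}
\label{app:sharp}
For the upper bound, $\mu=1$, and $F(\hw)\le F(\w)\le\frac12\|\m y\|_2^2$ gives $R\le\kappa$ and $\Omega(\w)+\Omega(\hw)\le\lambda\kappa^2$. Our assumptions imply $p\min(\kappa,\kappa^2)\ge4$, so the bound follows from Proposition~\ref{growth} and $\|\cdot\|_2\le\Omega$. We turn to the lower bound.

\subsection{The design}
Let $p_1$ be the smallest even integer with $p_1\ge9/\kappa^2$, and $p_2$ the largest even integer with $p_2\le p-p_1$. We have $p_1\le\max(2,18/\kappa^2)\le p/2$, so $p_2\ge p_1$ and $p_2\ge p/3$. Let $\epsilon_1=3/(\kappa\sqrt{p_1})\le1$. Since $p_1\le9/\kappa^2+2$, we have $\epsilon_1\ge0.9\min(1,1/\kappa)$. For $\epsilon_2\in[0,\epsilon_1]$ and $j=1,2$, set
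\[
c_j=\sqrt{1-\epsilon_j^2},\qquad\beta_j=\sqrt{p_j}\,\epsilon_j,\qquad g_j=c_j+\frac{\epsilon_j^2}{\sqrt{\epsilon_1^2+\epsilon_2^2}} .
\]
The quantity $\beta_2g_1-\beta_1g_2$ is negative at $\epsilon_2=0$ and nonnegative at $\epsilon_2=\epsilon_1$. We fix $\epsilon_2>0$ at which it vanishes, and let $R=g_1/\beta_1=g_2/\beta_2$. As $g_j\le\sqrt2$, $g_1\ge1/\sqrt2$ and $\beta_1=3/\kappa$, we get $\kappa/5\le R\le\kappa/2$.

Let $(\m e_i)$ be the canonical basis of $\R^n$. Group $j$ of the design consists of $p_j/2$ copies of $c_j\m e_j+\epsilon_j\m e_3$ and $p_j/2$ copies of $-c_j\m e_j+\epsilon_j\m e_3$. If $p$ is odd, we add the column $\m e_1$. We take $\m y=\kappa\m e_3$ and $\lambda=1$.

\subsection{Curvature at the solution}
Permutations of equal columns leave $F$ invariant. So do the signed permutations of the coefficients induced by the reflections $\m e_j\mapsto-\m e_j$, $j=1,2$. The minimizer is unique, so it is constant on each group and zero on the additional column.

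Write $a_j/\sqrt{p_j}$ for the common coefficient in group $j$. This parametrization is an isometry, and it makes $\m G(\w)$ diagonal, so that
\[
F=\tfrac12(\kappa-\beta_1a_1-\beta_2a_2)^2+c_1|a_1|+c_2|a_2|+\sqrt{\epsilon_1^2a_1^2+\epsilon_2^2a_2^2}.
\]
Let $a=R(\kappa-R)/(g_1+g_2)>0$. At $(a,a)$ the residual is $R$ and the partial derivatives are $g_j-R\beta_j=0$, so this point is $\hw$. In a unit direction $(d_1,d_2)$ orthogonal to $(\beta_1,\beta_2)$, the second derivative of $F$ there is
\[
\frac{\epsilon_1^2\epsilon_2^2(d_1-d_2)^2}{a(\epsilon_1^2+\epsilon_2^2)^{3/2}}\le\frac{2\epsilon_2^2}{a\epsilon_1}.
\]
Points close to $\hw$ satisfy $F(\w)\le F(\m 0)$, since $F(\hw)<F(\m 0)$. Let $\w$ tend to $\hw$ in this direction. Using $\epsilon_2^2\le2/(R^2p_2)$, we obtain
\[
C(n,p,\kappa)\ge\frac{a\epsilon_1}{\epsilon_2^2}\ge\frac{\epsilon_1p_2R^3(\kappa-R)}{4\sqrt2}\ge\frac{0.9}{3000\sqrt2}\;p\min(\kappa^3,\kappa^4),
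\]
and the last constant exceeds $2\cdot10^{-4}$. \qed

\section{Proof of Proposition~\ref{ridge}}
\label{app:ridge}
Let $\chi(x)=x(1+\sqrt{1-x})^{-3/2}$, so that $c(\rho)=\chi(\rho^2)$. On $[0,1]$, $\chi$ is a product of two nonnegative increasing convex functions, hence it is increasing and convex.

\subsection{Sufficiency}
Let $\m m$ have no zero entry. The second derivative of $\|\cdot\|_2$ at $\m m$ in direction $\m d$ is $\|\m d_\perp\|_2^2/\|\m m\|_2$, where $\m d_\perp$ is the component of $\m d$ orthogonal to $\m m$. We claim that the quantity of Proposition~\ref{hessian} satisfies
\begin{equation}
\label{claim}
H(\gamma)\ge c(\rho)\,\|\m d_\perp\|_2^2/\|\m m\|_2 .
\end{equation}
Both sides are unchanged when a multiple of $\m m$ is added to $\m d$, and they have the same homogeneity in $\m m$ and in $\m d$. So we may assume that $\m m$ and $\m d$ are orthonormal. For the pairs $(k,l)$ with $s_k+s_l>0$, set
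\[
z_{kl}=s_k^2+s_l^2,\qquad x_{kl}=\frac{(s_k^2-s_l^2)^2}{z_{kl}^2},\qquad\pi_{kl}=\tfrac12z_{kl}\Gamma_{kl}^2 .
\]
The weights $\pi_{kl}$ sum to $\tr(\T^2\Gamma^2)=\|\m d\|_2^2=1$. If $x_{kl}\ne0$, then $k\ne l$ and $z_{kl}\le\tr\T^2=1$. Eq.~(\ref{comm}), applied to $\T^2$, gives
\[
2\sum_{k,l}\pi_{kl}x_{kl}z_{kl}=\sum_{i,j}(\m P^{(i)\top}\m P^{(j)})^2(d_im_j-d_jm_i)^2\ge2\rho^2 ,
\]
so $\sum\pi_{kl}x_{kl}\ge\rho^2$. Since $(s_k+s_l)^2=z_{kl}(1+\sqrt{1-x_{kl}})$, Jensen's inequality yields
\[
H(\gamma)=\sum_{k,l}\frac{\pi_{kl}\,\chi(x_{kl})}{\sqrt{z_{kl}}}\ge\sum_{k,l}\pi_{kl}\,\chi(x_{kl})\ge\chi(\rho^2),
\]
which is Eq.~(\ref{claim}).

Now take a line that avoids the origin and lies in no coordinate hyperplane. On it, $\Omega_{\m P}-c(\rho)\|\cdot\|_2$ is smooth with nonnegative second derivative, except at finitely many points. At these points the derivative can only jump upwards, because $\Omega_{\m P}$ is convex and $\|\cdot\|_2$ is differentiable. The function is therefore convex on such lines, and by density on all lines. The same then holds for every $c\le c(\rho)$.

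\subsection{Necessity and the growth inequality}
Take a pair $(i,j)$ attaining $\rho$, and let $\sigma=\sqrt{1-\rho^2}$. On vectors supported by this pair, $\Omega_{\m P}(\w)^2=w_i^2+w_j^2+2\sigma|w_iw_j|$. For $(w_i,w_j)=(1+t,1-t)/\sqrt2$ with $|t|<1$,
\[
\Omega_{\m P}(\w)-c\|\w\|_2=\sqrt{1+\sigma+(1-\sigma)t^2}-c\sqrt{1+t^2}.
\]
The second derivative at $0$ is $(1-\sigma)/\sqrt{1+\sigma}-c=c(\rho)-c$, so convexity requires $c\le c(\rho)$.

Finally, $F-\lambda c(\rho)\|\cdot\|_2$ is convex. By optimality of $\hw$, it has the subgradient $-\lambda c(\rho)\hw/\|\hw\|_2$ at $\hw$. The subgradient inequality is the last statement of the proposition. \qed

\end{document}
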